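# A Polynomial-Time Approximation Scheme for Resource Reuse over Paths with Any Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A reducer spends extra memory to apply racing updates to a shared variable in parallel. Das et al. (SPAA 2019) proposed passing this memory along the dependencies of a program, so that no global allocator is needed. In their model, each of $B$ resource units travels along a source-to-sink path of a DAG and speeds up the jobs it visits, and the goal is to minimize the makespan. On general DAGs they obtained constant-factor approximations for two kinds of reducers, and a bi-criteria approximation for arbitrary non-increasing duration functions.

We give a deterministic polynomial-time approximation scheme for every fixed budget $B$. It applies to every DAG and to arbitrary non-increasing duration functions, and it never exceeds the budget. When $B$ is part of the input, the same algorithm finds a $(1+\varepsilon)$-approximation on a DAG of size $n$ in time $2^{O((B/\varepsilon)\log^2(nB/\varepsilon))}$, up to a factor polynomial in the input length.

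We also show that the problem is strongly NP-hard with a single unit of resource, and with two units under either reducer function. Hence there is no fully polynomial scheme for these budgets unless P = NP. The factor $B/\varepsilon$ in the exponent cannot be lowered to $(B/\varepsilon)^{1-\delta}$ unless 3SAT with $\nu$ clauses can be solved in time $2^{\nu^{1-\Omega(1)}}$.

## 1 Introduction

When many threads update one memory cell, a lock restores correctness but makes the updates sequential. If the updates are associative and commutative, a reducer [9] can collect them in several auxiliary cells and combine the partial results afterwards. A program with limited spare memory must therefore decide where its reducers go and how large they are.

Das et al. [2] formulated this decision as a resource-time tradeoff on a directed acyclic graph (DAG) of jobs. They distinguished three rules for reusing space. A unit of space may serve a single job, it may be returned to a global manager after each use, or it may be handed from a job to one of its successors. The first two rules lead to classical scheduling problems. The third, *reuse over paths*, was new, and it is the subject of this paper. Under this rule, a solution with budget $B$ consists of $B$ source-to-sink paths, and the duration of a job depends on how many of them visit it.

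For recursive binary and multiway reducers, Das et al. approximate the minimum makespan within factors 4 and 5. For general non-increasing duration functions, they lose a factor $1/\alpha$ in resources and $1/(1-\alpha)$ in makespan. Tuning $\alpha$ so that fewer than $B+1$ units are used gives a ratio just above $B+1$ within the budget. They solve series-parallel DAGs exactly. They also prove that ratios below 2 are NP-hard in general, but the budget in that reduction grows with the formula. This leaves open whether the obstacle is the dependency structure or the number of units.

**Question 1.1.** *If the number of resource units is bounded, can they be routed almost optimally through an arbitrary DAG in polynomial time?*

The question is not trivial even for $B=1$. One unit can serve arbitrarily many jobs, and it has exponentially many routes. Each route must be judged against exponentially many potentially critical paths, which may join and leave it many times. Moreover, two partial routes that end at the same job can leave very different completion times elsewhere in the DAG.

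We answer Question 1.1 affirmatively for all non-increasing duration functions (Theorem 3.8). For any $\varepsilon\in(0,1]$, we compute a routing of $B$ units with makespan at most $(1+\varepsilon)\mathrm{OPT}$. Up to a factor polynomial in the input length, the running time is
$$
(nB/\varepsilon)^{O(\gamma)},\qquad 
\gamma=\frac B\varepsilon\cdot\min\Big\{\frac B\varepsilon\log\frac2\varepsilon,\ \log\frac{nB}\varepsilon\Big\}. \tag{1}
$$
This is polynomial for fixed $B$ and $\varepsilon$, and quasi-polynomial when $B/\varepsilon$ is polylogarithmic. As in [2], the DAG is given offline and the objective is its makespan. Table 1 lists our results.

| Budget | Approximation | Hardness |
|---|---|---|
| Fixed | $1+\varepsilon$ within the budget, in polynomial time for fixed $\varepsilon$ | Strongly NP-hard for $B=1$, and for $B=2$ with either reducer function |
| Part of the input | $1+\varepsilon$ within the budget, in time $2^{O((B/\varepsilon)\log^2(nB/\varepsilon))}$ | Exponent $(B/\varepsilon)^{1-\delta}\operatorname{polylog} n$ would solve 3SAT in time $2^{\nu^{1-\Omega(1)}}$ |
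| Arbitrary, but every speedup needs at least $B/\kappa$ units | $(1+\varepsilon,1+\varepsilon)$ bi-criteria, in polynomial time for fixed $\kappa,\varepsilon$ | Strongly NP-hard for $\kappa=1$ |

*Table 1: Results for arbitrary DAGs. The algorithms allow arbitrary non-increasing duration functions.*

The proof rests on two observations. First, a partial solution can replace the beginning of an optimal one as long as it is not too late *on the optimal resource paths*. Lateness there can be certified by deadlines at a few vertices, called checkpoints, and the distant past needs only sparse checkpoints. For fixed $B$ and $\varepsilon$ this leaves $O(\log n)$ checkpoints, which would give quasi-polynomial time.

Second, a checkpoint need not lie on a resource path. Any vertex between two suitable points of the path will do. We choose it by a common priority order and name it by its rank among the vertices allowed by coarser checkpoints. The logarithms of these ranks telescope on average. At most times, the *entire* list of checkpoints then has a description of $O(\log n)$ bits. We cross the remaining times with a crude approximation.

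### Related Work

Without reuse, the problem is the discrete time-cost tradeoff problem. De et al. [5] proved its NP-hardness, and Skutella [14] developed the LP rounding on which the algorithms of [2] build. A fixed integral budget makes that problem easy, because at most $B$ jobs can receive resources.

With a global manager, the problem is closely related to scheduling moldable jobs under precedence constraints. For monotone jobs, Jansen and Ohnesorge [11] recently obtained ratio $2+\varepsilon$ and a matching hardness result. For a fixed number $m$ of machines they obtain $2-1/m+\varepsilon$. Their dynamic program, like ours, summarizes many finished jobs by a few of their successors. Das and Sun [3] study precedence-constrained scheduling with several shared resources. For unit jobs on a fixed number of machines, Levey and Rothvoss [12] and Li [13] gave approximation schemes based on hierarchical partitions of time. In all of these models a resource may move between incomparable jobs, which reuse over paths forbids.

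Several of our tools come from elsewhere. Keeping one partial solution per rounded state goes back to Ibarra and Kim [10]. Remembering the past at geometrically decreasing resolution is the idea behind exponential histograms [4], and priority sampling in moving windows appears in [1]. Our telescoping sum of logarithmic growth ratios is modeled on the analysis of Fakcharoenphol, Rao and Talwar [6]. Lemma 3.1 uses the pebbling method of Fortune, Hopcroft and Wyllie [8]. We know of no earlier approximation scheme for reuse over paths on general DAGs, even for $B=1$.

## 2 Preliminaries, Problem Formulation

We place jobs on arcs. A job on a vertex can be put in this form by splitting the vertex into an arc and giving the precedence arcs duration zero [2].

The input is a DAG $D=(V,E)$ with source $s$ and sink $f$, in which every vertex lies on an $s$–$f$ path. Each arc $e$ has a non-increasing duration function $t_e:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$, given by the list of its steps in binary. Let $n=|V|+|E|$. We write $u\preceq v$ if there is a path, possibly empty, from $u$ to $v$. Logarithms are to base 2.

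**Routings.** For a tuple $Q$ of directed paths, let $r_Q(e)$ be the number of them that contain $e$. The *length of $e$ under $Q$* is $t_e(r_Q(e))$. Let $\tau_Q(v)$ be the largest length under $Q$ of a path from the source to $v$. We use two kinds of monotonicity:

- If $u\preceq v$, then $\tau_Q(u)\le\tau_Q(v)$.
- Extending the paths of $Q$ cannot increase any $\tau_Q(v)$.

A *routing* is a tuple $P=(P_1,\dots,P_B)$ of source-to-sink paths. Its *makespan* is $\tau_P(f)$.

**Reducer functions.** Consider a job consisting of $u$ updates, which takes time $u$ without a reducer. In [2], a recursive binary reducer of height $h\ge1$ uses $2^h$ units and takes time $\lceil u/2^h\rceil+h+1$. A multiway reducer with $r$ units, $2\le r\le\sqrt u$, takes time $\lceil u/r\rceil+r$. A job takes the fastest option that its units allow.

**Minimum-Makespan Problem.** Given $B\ge1$, find a routing of least makespan. We denote this makespan by OPT.

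**Minimum-Resource Problem.** Given $T$, find a routing of makespan at most $T$ with as few paths as possible.

## 3 Approximation Algorithms

### 3.1 Connecting Two Positions

A *position* is a tuple $\mathbf e=(e_1,\dots,e_B)$ of arcs. A *prefix at $\mathbf e$* is a tuple $Q=(Q_1,\dots,Q_B)$ of paths from the source such that $Q_b$ has last arc $e_b$.

A *connector* $R$ from $\mathbf e$ to $\mathbf e'$ consists of a path $R_b$ from the head of $e_b$ to the tail of $e'_b$, for every $b$ with $e_b\ne e'_b$. These paths may be empty. *Extending* $Q$ by $R$ means appending $R_b$ and then $e_b'$ to $Q_b$ for each such $b$. The *cost* of $R$ is the total duration $\sum_{e\in E}t_e(r_R(e))$.

**Lemma 3.1.** *In time $n^{O(B)}$ times a polynomial in the input length, we can find a cheapest connector between two positions or determine that none exists.*

*Proof.* Place a pebble at the start of each required path, and fix a topological order. A pebble is finished when it reaches its destination. In one move, take the earliest vertex $v$ holding an unfinished pebble, and advance every unfinished pebble at $v$ along some outgoing arc.

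All pebbles that ever leave $v$ do so in this move. The move therefore determines $r_R(e)$ for each arc $e$ leaving $v$, and we charge it the sum of $t_e(r_R(e))-t_e(0)$ over these arcs. The total charge differs from the cost by the constant $\sum_e t_e(0)$. A cheapest connector is thus a shortest path in an acyclic graph with at most $n^B$ configurations and at most $n^B$ moves from each. ∎

### 3.2 Checkpoints

Until Theorem 3.8, we assume that we are given a target $T>0$ with $\mathrm{OPT}\le T$.

**Normalization.** Add a new source $s_0$ with an arc $(s_0,s)$, and a new sink $f_0$ with an arc $(f,f_0)$. From now on, $n$, routings and $\tau$ refer to the enlarged DAG. Set
$$
k=\lceil 7/\varepsilon\rceil,\qquad w=6k+4,\qquad a=\lceil\log(2w+3)\rceil,
$$
and let $N=2^L$ be the least power of two with $N\ge 8nBk^2$. Multiply the original durations by $(N/2-1)/T$, without rounding. Give $(s_0,s)$ constant duration 1 and $(f,f_0)$ constant duration 0.

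**The reference solution.** For the analysis, fix an optimal routing $P^*$. Put $\theta(v)=\tau_{P^*}(v)$ for $v\ne f_0$, and $\theta(f_0)=N$. Then $\theta(s_0)=0$, every other vertex has $\theta\ge1$, and $\theta(f)\le N/2$. Every arc $e=(u,v)$ satisfies
$$
0\le t_e(r_{P^*}(e))\le\theta(v)-\theta(u). \tag{2}
$$

For real $x\ge0$, let $c_b(x)$ be the last vertex of $P_b^*$ with $\theta\le x$. For $x<0$, let $c_b(x)=s_0$. For $0\le x<N$, let $e_b(x)$ be the arc of $P_b^*$ leaving $c_b(x)$, and write $\mathbf e(x)=(e_1(x),\dots,e_B(x))$.

For an interval $I=[x,y]$, define
$$
Z_b(I)=\{z\in V: c_b(x)\preceq z\preceq c_b(y)\}.
$$
This set is nonempty, and $I\subseteq I'$ implies $Z_b(I)\subseteq Z_b(I')$. Its vertices need not lie on $P_b^*$. However, for $0\le x\le y$, every $z\in Z_b([x,y])$ satisfies
$$
\theta(z)\le y,\qquad\text{and}\qquad q\preceq z\ \text{ for every vertex } q \text{ of } P_b^* \text{ with } \theta(q)\le x. \tag{3}
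$$

**Windows.** For $0\le j<L$, a *window of level $j$* is an interval $J=[y-2^j,y]\subseteq[0,N]$ whose end $y$ is a multiple of $2^j$. Its length is $|J|=2^j$. Let $J^+$ be $J$ extended by $(2w+2)|J|$ on each side.

A *time* is an integer in $\{0,\dots,N-1\}$. The window $J$ with end $y$ is *live* at time $x$ if
$$
y\le x<y+w|J|.
$$
At most $w$ windows of each level are live at any time.

**Priorities.** Choose a prime $p\in[n,2n]$ and identify the vertices with distinct elements of $\{0,\dots,p-1\}$. A *seed* $(\alpha,\beta)\in\mathbb Z_p^2$ orders the vertices by increasing $\pi(v)=(\alpha v+\beta)\bmod p$, with ties broken by $v$. The *rank* of a vertex in a set is its place in this order within the set, starting from 1.

The *checkpoint* $z_b(J)$ is the first vertex of $Z_b(J)$. Let $\rho_b(J)$ be its rank in $Z_b(J^+)$. The next two lemmas show that these ranks are small on average.

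**Lemma 3.2.** *Let $\emptyset\ne S\subseteq U\subseteq V$. For a uniformly random seed, the rank $\rho$ in $U$ of the first vertex of $S$ satisfies*
$$\mathbb E[\log\rho]\le\log(|U|/|S|)+9.$$

*Proof.* The values $\pi(v)$ are uniform and pairwise independent. For $\lambda\ge1$, let $h=\lceil\lambda p/|S|\rceil\le2\lambda p/|S|$, and call $v$ *early* if $\pi(v)<h$.

If $h\ge p$, all vertices are early. Otherwise, the number of early vertices of $S$ has mean at least $\lambda$ and variance at most its mean. By Chebyshev's inequality, $S$ has no early vertex with probability at most $1/\lambda$.

The expected number of early vertices of $U$ is at most $2\lambda|U|/|S|$. By Markov's inequality, this number exceeds $\lambda^2|U|/|S|$ with probability at most $2/\lambda$.

If neither event occurs, then $\rho\le\lambda^2|U|/|S|$. Hence, for every $u\ge0$,
$$
\Pr[\log\rho>\log(|U|/|S|)+u]\le3\cdot2^{-u/2}.
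$$
The integral of the right side over $u\ge0$ is $6/\ln2<9$. ∎

**Lemma 3.3.** *For every $b$, summing over all windows of all levels,*
$$
\sum_J|J|\log\frac{|Z_b(J^+)|}{|Z_b(J)|}\le2(a+2)N\log n.
$$

*Proof.* For real $u$ and integer $h$, let $g(u,h)=\log|Z_b([u-2^h,u+2^h])|$. This quantity lies in $[0,\log n]$ and is nondecreasing in $h$.

Let $J$ have level $j$, and let $u$ lie in the middle half of $J$. Then
$$
[u-2^{j-2},u+2^{j-2}]\subseteq J
\qquad\text{and}\qquad
J^+\subseteq[u-2^{j+a},u+2^{j+a}].
$$
The term of $J$ is therefore at most $2\int_J\big(g(u,j+a)-g(u,j-2)\big)\,du$. Since the windows of each level tile $[0,N]$, the whole sum is at most
$$
2\int_0^N\sum_{j=0}^{L-1}\big(g(u,j+a)-g(u,j-2)\big)\,du.
$$
Each increment $g(u,h)-g(u,h-1)$ is counted at most $a+2$ times in the inner sum. That sum is thus at most $(a+2)\log n$. ∎

**Good times.** Define
$$
H(x)=\sum_{b=1}^B\ \sum_{J\text{ live at }x}\log\rho_b(J),
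\qquad
H_0=BwL\cdot\min\{2Bk(2a+13),\,L\}.
$$
A time $x$ is *good* if both of the following hold, and *bad* otherwise.

- (G1) $H(x)\le H_0$.
- (G2) No vertex $v\ne s_0$ has $0\le x-\theta(v)<3k+2$.

Time 0 is good, because no window is live and no vertex other than $s_0$ has $\theta\le0$.

**Lemma 3.4.** *For some seed, at most $N/(Bk)$ times are bad.*

*Proof.* A window $J$ is live at no more than $w|J|$ times, and $\sum_J|J|=NL$. Lemmas 3.2 and 3.3, together with $\log n\le L$, give
$$
\mathbb E\sum_xH(x)\le Bw\big(2(a+2)NL+9NL\big)=BwNL(2a+13).
$$
Fix a seed for which the sum is at most this bound. Then at most $N/(2Bk)$ times have $H(x)>BwL\cdot2Bk(2a+13)$. Also, $H(x)\le BwL^2$ at every time, because ranks are at most $n$. So at most $N/(2Bk)$ times violate (G1).

At most $(3k+2)n\le4kn\le N/(2Bk)$ times violate (G2). ∎

We fix such a seed for the rest of the analysis.

### 3.3 A Small Catalog of Signatures

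**Deadlines.** We now specify how far our solution may fall behind $P^*$. Set $\Gamma(0)=0$. For consecutive good times $x<x'$ and every $y\in(x,x']$, set
$$
\Gamma(y)=\begin{cases}\Gamma(x),&\text{if }x'=x+1,\\ \Gamma(x)+B(x'-x),&\text{if }x'\ge x+2.\end{cases}
$$
The *allowance* is $\Lambda(y)=y/k+\Gamma(y)$. It is defined up to the last good time.

A gap with $x'\ge x+2$ contains at least $(x'-x)/2$ bad times. By Lemma 3.4, $\Gamma\le2N/k$, and so
$$
\Lambda(y)\le3N/k. \tag{4}
$$
If $x$ is good and $0\le y\le x$, then $0\le\Gamma(x)-\Gamma(y)\le B(x-y)$. Indeed, $\Gamma(y)$ already equals the value of $\Gamma$ at the first good time at or after $y$. Consequently,
$$
(x-y)/k\le\Lambda(x)-\Lambda(y)\le(B+1)(x-y). \tag{5}
$$

Let $J$ be a window whose end $y$ is at most the last good time. Its *deadline* $d(J)$ is $y+\Lambda(y)$ rounded up to a multiple of $|J|$.

**Signatures.** A *signature* is a triple $(x,\mathbf e,\Phi)$ consisting of a time, a position, and a set of pairs $(z,d)$, each of a vertex and a number. A prefix $Q$ *realizes* the signature if $Q$ is at $\mathbf e$ and $\tau_Q(z)\le d$ for every $(z,d)\in\Phi$. One longest-path computation tests this.

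The *reference signature* at a good time $x$ is
$$
\sigma(x)=\Big(x,\ \mathbf e(x),\ \{(z_b(J),d(J)):1\le b\le B,\ J\text{ live at }x\}\Big).
$$

**Lemma 3.5.** *Without knowing $P^*$, we can construct in time $2^{O(H_0)}$ a catalog of signatures that contains $\sigma(x)$ for every good time $x$.*

*Proof.* We describe $\sigma(x)$ by a sequence of choices. The catalog results from trying all choices and discarding those that cannot be decoded.

First choose the seed, the time $x$, the position $\mathbf e(x)$, and the integer $Y=\lceil x+\Lambda(x)\rceil\le2N$. There are $N^{O(B)}$ possibilities. These choices determine the live windows and the vertices $c_b(x)$.

*Deadlines.* A live window $J$ with end $y$ has $0\le x-y<w|J|$. By (5),
$$
0\le\big(x+\Lambda(x)\big)-\big(y+\Lambda(y)\big)\le(B+2)w|J|.
$$
Thus $d(J)$ is a multiple of $|J|$ within distance $(B+3)w|J|$ of $Y$. Each of the at most $wL$ deadlines has $O(Bw)$ possible values. Since $\log(Bw)=O(\min\{Bk,L\})$, there are $2^{O(H_0)}$ combinations.

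*Checkpoints.* For each $b$, we decode the levels from $L-1$ down to 0. At level $j$, define an *anchor* $q$ as follows. If exactly $w$ windows of level $j+1$ are live, $q$ is the checkpoint of the oldest one. Otherwise, $q=s_0$. The set
$$
U=\{z:q\preceq z\preceq c_b(x)\}
$$
is then known. We claim that every live window $J$ of level $j$ satisfies
$$
Z_b(J)\ \subseteq\ U\ \subseteq\ Z_b\big([x-(2w+2)2^j,\,x]\big)\ \subseteq\ Z_b(J^+). \tag{6}
$$
The last inclusion holds because $J$ is live. Also, $J$ ends by time $x$, so every vertex of $Z_b(J)$ precedes or equals $c_b(x)$. It remains to locate $q$.

- Suppose $w$ windows of level $j+1$ are live. The oldest one ends by $x-(2w-2)2^j$, whereas $J$ starts after $x-(w+1)2^j$. As $w\ge3$, the anchor precedes or equals every vertex of $Z_b(J)$. The oldest window also starts after $x-(2w+2)2^j$, which gives the middle inclusion.
- Otherwise $x<w2^{j+1}$. Then $q=s_0=c_b(x-(2w+2)2^j)$, and both inclusions are immediate.

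By (6), $z_b(J)$ is determined by its rank in $U$, and this rank is at most $\rho_b(J)$. By (G1), all checkpoints together are determined by a sequence of $M\le BwL$ positive integers $\rho_1,\dots,\rho_M$ with product at most $2^{H_0}$.

Each such sequence contributes at least $2^{-2H_0}$ to
$$
\sum_{\rho_1,\dots,\rho_M\ge1}\ \prod_i\rho_i^{-2}\le2^M.
$$
There are therefore at most $2^{2H_0+M}=2^{O(H_0)}$ such sequences, and depth-first search lists them. ∎

### 3.4 The Approximation Scheme

**The dynamic program.** We store at most one prefix for each signature in the catalog. For $\sigma(0)$, which has no deadlines, we store $B$ copies of the arc $(s_0,s)$. We then process the signatures $\sigma'=(x',\mathbf e',\Phi')$ in order of increasing time $x'>0$.

1. For every prefix stored at an earlier time, extend it by a cheapest connector to $\mathbf e'$, if there is one.
2. If any of these extensions realizes $\sigma'$, store one that does.

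A stored prefix whose paths all end with $(f,f_0)$ is a routing. We return the best such routing, if any.

The table may keep a prefix that has little in common with $P^*$. The next lemma shows that this does no harm.

**Lemma 3.6.** *Let $x$ be good, and let $Q$ be any prefix realizing $\sigma(x)$. Let $\widehat Q$ be the routing obtained by continuing each $Q_b$ along $P_b^*$ after $e_b(x)$. Then $\tau_{\widehat Q}(v)\le\theta(v)+\Lambda(x)$ for every vertex $v$.*

*Proof.* We first show that every vertex $q\ne s_0$ of a path $P_b^*$ with $\theta(q)\le x$ satisfies
$$
\tau_Q(q)\le\theta(q)+\Lambda(x). \tag{7}
$$
By (G2), $x-\theta(q)\ge3k+2$. Since $w=2(3k+2)$, there is a level $j$ with
$$
(3k+2)2^j\le x-\theta(q)<w2^j.
$$
Let $J$ be the first window of level $j$ that starts at or after $\theta(q)$, and let $y$ be its end. Then $\theta(q)<y<\theta(q)+2\cdot2^j$. Hence $3k2^j<x-y<w2^j$, and $J$ is live at $x$.

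By (3), $q\preceq z_b(J)$. Using the deadline of this checkpoint and then (5),
$$
\tau_Q(q)\le d(J)<y+\Lambda(y)+2^j
\le\theta(q)+3\cdot2^j+\Lambda(x)-\frac{x-y}{k}
\le\theta(q)+\Lambda(x).
$$
This proves (7).

Call an arc *spent* if it lies on some $P_b^*$ and its head has $\theta\le x$. An arc of $P_b^*$ that is not spent is $e_b(x)$ or comes after it, so it also lies on $\widehat Q_b$. Thus every arc that is not spent is no longer under $\widehat Q$ than under $P^*$.

Consider any path $W$ from $s_0$ to $v$. If $W$ has no spent arc, (2) bounds its length under $\widehat Q$ by $\theta(v)$. Otherwise, let $q$ be the head of its last spent arc. By (7), the part of $W$ up to $q$ has length at most $\tau_{\widehat Q}(q)\le\tau_Q(q)\le\theta(q)+\Lambda(x)$. By (2), the rest has length at most $\theta(v)-\theta(q)$. ∎

**Lemma 3.7.** *Let $x<x'$ be consecutive good times, and let $Q$ realize $\sigma(x)$. There is a connector from $\mathbf e(x)$ to $\mathbf e(x')$, and extending $Q$ by any cheapest one gives a prefix $Q'$ that realizes $\sigma(x')$.*

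*Proof.* The parts of the paths $P_b^*$ strictly between $e_b(x)$ and $e_b(x')$ form a connector $R^*$. Let $R$ be a cheapest connector. Write $(u)_+=\max\{u,0\}$, and define the *loss*
$$
\Delta=\sum_e\big(t_e(r_R(e))-t_e(r_{R^*}(e))\big)_+.
$$

*Bounding the loss.* Call an arc $(u,v)$ *inner* if $x<\theta(u)\le\theta(v)\le x'$. Since $\theta$ is nondecreasing along every path, all arcs of $R$ and $R^*$ are inner. Moreover, $r_{R^*}(e)=r_{P^*}(e)$ for every inner arc $e$.

The cost of $R$ is at most that of $R^*$, and only an arc used by $R$ can be shorter under $R$ than under $R^*$. Therefore
$$
\Delta\le\sum_e\big(t_e(r_{R^*}(e))-t_e(r_R(e))\big)_+
\le\sum_b\sum_{e\in R_b}t_e(r_{P^*}(e))
\le B(x'-x),
$$
where the last step sums (2) along each $R_b$.

If $x'=x+1$, then (G2) for $x'$ shows that no vertex has $\theta\in(x,x']$. There are then no inner arcs, so $\Delta=0$. In both cases,
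$$
\Delta\le\Gamma(x')-\Gamma(x). \tag{8}
$$

*Meeting the deadlines.* Let $J$ be live at $x'$, let $y$ be its end, and let $z=z_b(J)$. If $y\le x$, then $J$ is also live at $x$, and $\tau_{Q'}(z)\le\tau_Q(z)\le d(J)$.

Now let $x<y\le x'$, and let $W$ be a path from $s_0$ to $z$. By (3), every arc $e$ of $W$ has a head with $\theta\le x'$. With $\widehat Q$ as in Lemma 3.6, such an arc satisfies
$$
r_{\widehat Q}(e)=r_Q(e)+r_{R^*}(e),\qquad r_{Q'}(e)=r_Q(e)+r_R(e).
$$
No arc of $Q$ is inner, because its tail precedes or equals some $c_{b'}(x)$. So each arc of $W$ either has the same length under $\widehat Q$ and $Q'$, or has lengths $t_e(r_{R^*}(e))$ and $t_e(r_R(e))$, respectively.

It follows that $W$ is at most $\Delta$ longer under $Q'$ than under $\widehat Q$. Lemma 3.6, inequality (8) and the identity $\Gamma(y)=\Gamma(x')$ now give
$$
\tau_{Q'}(z)\le\theta(z)+\Lambda(x)+\Delta\le y+\frac xk+\Gamma(x')\le y+\Lambda(y)\le d(J).\qquad∎
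$$

**Theorem 3.8.** *There is a deterministic algorithm that, given a DAG with non-increasing duration functions, a budget $B\ge1$ and $\varepsilon\in(0,1]$, returns a routing of $B$ units with makespan at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is the bound in (1) times a polynomial in the input length. In particular, the minimum-makespan problem has a polynomial-time approximation scheme for every fixed $B$.*

*Proof.* Suppose first that $T>0$ and $\mathrm{OPT}\le T$. By Lemmas 3.5 and 3.7 and induction, the dynamic program stores a prefix for $\sigma(x)$ at every good time $x$.

By Lemma 3.4, some time $x\ge N/2$ is good. At that time every $e_b(x)$ is $(f,f_0)$, so the stored prefix $Q$ is a routing and $\widehat Q=Q$. Lemma 3.6 and (4) give $\tau_Q(f)\le N/2+3N/k$. After removing the two added arcs, the makespan is at most
$$
N/2-1+3N/k\le(1+7/k)(N/2-1),
$$
because $N\ge14$. In the original units, this is at most $(1+\varepsilon)T$.

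It remains to find $T$. We have $\mathrm{OPT}=0$ exactly when some routing has total duration zero on the original arcs, and Lemma 3.1 finds such a routing if it exists. Otherwise, call a positive integer $T$ *successful* if the program returns a routing of makespan at most $(1+\varepsilon)T$. Every $T\ge\mathrm{OPT}$ is successful. Binary search in $[1,\sum_et_e(0)]$ finds a successful $T$ such that $T=1$ or $T-1$ is unsuccessful. In either case $T\le\mathrm{OPT}$.

Each run computes at most one connector and one set of longest-path values per pair of signatures. This takes time $2^{O(H_0)}n^{O(B)}$ times a polynomial in the input length. Finally,
$$
H_0=O\big(BkL\min\{Bk\log k,\,L\}\big),\qquad L=O(\log(nB/\varepsilon)),
$$
which gives (1). ∎

### 3.5 Consequences

**Corollary 3.9.** *Suppose makespan $T$ is attainable, and the least budget that attains it is $B^*\ge1$. We can find a routing with at most $B^*$ units and makespan at most $(1+\varepsilon)T$ within the time bound of Theorem 3.8 for $B=B^*$.*

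*Proof.* Apply Theorem 3.8 with $B=1,2,\dots$ until the makespan is at most $(1+\varepsilon)T$. This happens no later than $B=B^*$. ∎

Large budgets can also be handled when resources are useful only in large portions.

**Corollary 3.10.** *Fix an integer $\kappa\ge1$ and $\varepsilon\in(0,1]$. Suppose that $t_e(r)=t_e(0)$ for every arc $e$ and every $r<B/\kappa$. Then, with $B$ given in binary, we can find in polynomial time an integral flow of at most $(1+\varepsilon)B$ units with makespan at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $g=\lfloor\varepsilon B/\kappa\rfloor$. If $g=0$, then $B<\kappa/\varepsilon$ and Theorem 3.8 applies directly. Otherwise, we route bundles of $g$ units.

Take an optimal routing, and let $u_e$ be the least number of units that gives $e$ its duration in that routing. Each $u_e$ is zero or at least $B/\kappa$. Call a set $A$ of arcs an antichain if no two of its arcs lie on a common path. Every antichain has $\sum_{e\in A}u_e\le B$, so at most $\kappa$ of its terms are positive. Hence
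$$
\sum_{e\in A}\lceil u_e/g\rceil\le B':=\lfloor B/g\rfloor+\kappa .
$$
In a DAG, the least value of an integral source-to-sink flow meeting given integral lower bounds equals the largest sum of those bounds over an antichain. This is the weighted form of Dilworth's theorem; see [7].

Thus $B'$ bundles suffice for makespan OPT. We have $B'=O(\kappa/\varepsilon)$ and $gB'\le(1+\varepsilon)B$. Apply Theorem 3.8 with budget $B'$ and duration functions $r\mapsto t_e(gr)$. ∎

## 4 NP-Hardness

The main reductions of Das et al. [2] use a budget proportional to the size of the formula. They also sketch a reduction with two units and general duration functions. The reduction below works with one unit, and it can trade budget for makespan at any ratio.

**Theorem 4.1.** *Let $\mu\in\{1,2\}$. Given a 3SAT formula with $\nu$ clauses and an integer $1\le\ell\le\nu$, we can construct in polynomial time an instance with budget $B=\mu\ell$ and an integer $T=O(\nu/\ell)$ such that the formula is satisfiable if and only if $\mathrm{OPT}\le T$. All durations lie in $\{0,1,5,6\}$. For $\mu=2$, every duration function is both a recursive binary and a multiway reducer function.*

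By the linear-size transformation of Tovey [15], we may assume that each clause has at most three literals, on distinct variables, and that each variable occurs at most three times. Each variable then shares a clause with at most six others.

Color the variables greedily with seven colors, so that variables in a common clause get different colors. Split each color class into groups of exactly $\ell$, adding unused variables where necessary. Call these groups *stages* $1,\dots,m$. We have $m=O(\nu/\ell)$, and the variables of each clause lie in different stages. Set $T=40(m+1)$.

We use three components.

- A *link* is an arc of duration 0.
- A *delay of length $d$* is a path of $d$ new arcs, each of constant duration 1.
- A *switch* is an arc of duration 5 if it receives at least $\mu$ units, and 6 otherwise. We call it *fast* or *slow* accordingly.

For $\mu=2$, these arcs have the duration functions of jobs with 0, 1 and 6 updates under either reducer.

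**Variable gadget.** A variable in stage $i$ has an *entry switch*, whose head is linked to two branches, one for each literal. Each branch consists of three switches joined in series by links. Both branches are linked to a common exit vertex. The entry switch has *slot* $40i$, and the switches of each branch have slots $40i+10$, $40i+20$ and $40i+30$.

Number the gadgets of each stage from 1 to $\ell$. Link the exit of each gadget to the entry of the gadget with the same number in the next stage. Link $s$ to all entries of stage 1, and link all exits of stage $m$ to $f$. This creates $\ell$ *lanes*.

**Clause gadget.** Assign each occurrence of a literal its own switch on the branch of that literal. Let a clause have switches $o_1,\dots,o_c$, with slots $y_1<\dots<y_c$. Add the following delays:

- one of length $y_1$ from $s$ to the tail of $o_1$;
- one of length $y_{h+1}-y_h-5$ from the head of $o_h$ to the tail of $o_{h+1}$, for each $h<c$;
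- one of length $T-y_c-5-(c-1)$ from the head of $o_c$ to $f$.

All these lengths are positive. The resulting *test path* has length $T-(c-1)$ plus the number of its slow switches. Its length is therefore at most $T$ exactly when one of its switches is fast.

Give every entry switch its own test path in the same way, with $c=1$. Slots strictly increase from switch to switch along every path, so the graph is acyclic.

**Lemma 4.2.** *The formula is satisfiable if and only if some routing of $\mu\ell$ units has makespan at most $T$.*

*Proof.* **Forward direction.** Given a satisfying assignment, send $\mu$ units along each lane, always through the branch of the true literal. Every test path then has a fast switch.

We assign a time to each vertex. A vertex of a test path, other than $f$, gets its distance from $s$ along that test path. The tail of a switch on no test path gets its slot, and its head gets the slot plus its duration. The exits of stage $i$ get $40(i+1)$, and $f$ gets $T$.

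Both ends of a switch with slot $y$ now have times in $[y,y+8]$. Consecutive slots of a lane differ by 10, so time does not decrease along any link. Along every other arc, time increases by at least the duration of the arc. For the last arc of a test path, this holds because the path has length at most $T$. Hence the makespan is at most $T$.

**Backward direction.** In a routing of makespan at most $T$, all entry switches are fast. A path contains at most one of the $\ell$ entry switches of a stage, and there are only $\mu\ell$ units. So every unit uses exactly one entry switch of each stage, and each entry switch carries exactly $\mu$ units.

A delay between two switches always joins different stages. Consequently, no path joins two gadgets of one stage, or the two branches of one gadget. A unit that visits a branch must therefore have used the entry switch of that gadget, and it cannot visit the other branch.

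The two branches of a gadget thus share at most $\mu$ units, so at most one of them contains a fast switch. Make the literal of that branch true, choosing arbitrarily if there is none. Each clause has a fast switch on its test path, and hence a true literal. ∎

This proves Theorem 4.1.

**Corollary 4.3.**

1. *The minimum-makespan problem is strongly NP-hard for every fixed $B\ge1$. With either reducer function, it is strongly NP-hard for every fixed even $B\ge2$. In these cases it has no fully polynomial approximation scheme unless P = NP.*
2. *With general duration functions, it is NP-hard to approximate the minimum-resource problem within any factor less than 2.*
3. *Let $0<\delta<1$. If a $(1+\varepsilon)$-approximate routing can be found in time $2^{(B/\varepsilon)^{1-\delta}(\log n)^{O(1)}}$ times a polynomial in the input length, then 3SAT with $\nu$ clauses can be solved in time $2^{\nu^{1-\delta}(\log\nu)^{O(1)}}$. This holds even if the algorithm works only for $B=1$, or only for one sufficiently small constant $\varepsilon$.*

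*Proof.* Makespans are integers, so a $(1+\varepsilon)$-approximation with $\varepsilon\le1/(2T)$ decides whether $\mathrm{OPT}\le T$.

Part 1 follows by fixing $\ell$. For part 2, take $\mu=\ell=1$. Makespan $T$ then needs one unit if the formula is satisfiable, and at least two otherwise.

For part 3, take $\mu=1$ and $\varepsilon=1/(2T)$, so that $B/\varepsilon=2\ell T=O(\nu)$. The choice $\ell=1$ gives $B=1$. The choice $\ell=\nu$ bounds $T$ by an absolute constant, so a constant $\varepsilon$ suffices. ∎

Part 2 improves the bound $3/2$ of [2]. It also shows that the slack in the makespan cannot be removed from Corollary 3.9 unless P = NP.

## 5 Conclusion

A bounded number of reusable resource units can be routed almost optimally through any DAG in polynomial time, for any non-increasing duration functions. Exact optimization is already strongly NP-hard for one unit. For unbounded budgets, the exponent of the running time is linear in $B/\varepsilon$ up to logarithmic factors, and a polynomially smaller exponent would solve 3SAT in time $2^{\nu^{1-\Omega(1)}}$.

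The degree of our polynomial grows with $B$ and $1/\varepsilon$, so the algorithm is not practical as it stands. It remains open whether there is a scheme with running time $F(B,\varepsilon)$ times a polynomial of fixed degree.

## References

[1] B. Babcock, M. Datar, and R. Motwani. Sampling from a moving window over streaming data. *SODA*, 2002.

[2] R. Das, S.-Y. Tsai, S. Duppala, J. Lynch, E. M. Arkin, R. Chowdhury, J. S. B. Mitchell, and S. Skiena. Data races and the discrete resource-time tradeoff problem with resource reuse over paths. *SPAA*, 2019. arXiv:1904.09283.

[3] R. Das and H. Sun. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086.

[4] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing* 31, 2002.

[5] P. De, E. J. Dunne, J. B. Ghosh, and C. E. Wells. Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research* 45, 1997.

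[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69, 2004.

[7] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[8] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.

[9] M. Frigo, P. Halpern, C. E. Leiserson, and S. Lewin-Berlin. Reducers and other Cilk++ hyperobjects. *SPAA*, 2009.

[10] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 1975.

[11] K. Jansen and F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

[12] E. Levey and T. Rothvoss. A $(1+\varepsilon)$-approximation for makespan scheduling with precedence constraints using LP hierarchies. *STOC*, 2016.

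[13] S. Li. Towards PTAS for precedence constrained scheduling via combinatorial algorithms. *SODA*, 2021.

[14] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research* 23, 1998.

[15] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
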